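# The Price of Imputation Noise: Sharp Regret for Pre-Trained Model Assisted Decision-Making under Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect pre-trained model recovers the conditional mean of a missing covariate, but the best action also depends on the distribution of the noise around that mean. We determine the cost of learning this distribution in the contextual bandit model of Hu and Simchi-Levi (2025), with noise independent of the context. Regret is measured against the best policy that sees what the learner sees. For a scalar covariate observed with probability $p$ and a fixed number of actions, the minimax regret is, up to constants,
$$\min\big\{\sigma T,\ \ \sigma\sqrt{T/p},\ \ \sigma^{1/3}p^{-1/6}\sqrt T,\ \ \sigma^{1/4}T^{5/8}\big\},$$
where $\sigma$ is the noise radius times the Lipschitz constant of the reward. The third rate requires combining observed covariates with rewards, and it can be polynomially smaller than what either source allows alone. The upper bound extends to unknown reward and imputation functions at an additive cost, with no overlap condition. For long horizons we also find the dependence on the number of actions, up to logarithmic factors in $T$. All results extend to vector covariates.

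## 1 Introduction

A platform that sets a price, or a clinic that selects a treatment, often lacks one relevant attribute of the person it serves. A pre-trained model can predict that attribute from the rest of the record, and the prediction can be passed to a bandit algorithm in place of the truth.

Hu and Simchi-Levi (2025) analyze this practice for a covariate $z=g^*(x)+\eta$ that is missing at random (MAR). Their algorithm PRIMO-Cal calibrates the pre-trained model toward $g^*$. Its regret bound has calibration terms inversely proportional to the smallest observation probability. It also has a term linear in $T$ and proportional to the size of $\eta$, which calibrating $g^*$ cannot remove.

This linear term covers two different losses. The first comes from not seeing the *realization* of $\eta$, and every policy pays it. The second comes from not knowing the *distribution* of $\eta$. It matters because the best action at the mean need not be the best action on average. This leads to our question:

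> *Once the pre-trained model is correct, how much regret does it take to learn the noise that it leaves behind?*

Two sources of information are available. Rounds with an observed covariate, called complete cases, give exact samples of $\eta$ but may be rare. The other rounds are plentiful, but each gives only a noisy measurement of one integral against the law of $\eta$.

### 1.1 Our Contribution

We show that the unknown noise law of a $q$-dimensional covariate costs as much as
$$D_T:=\min\Big\{(\sigma^2/p)^{\frac q{q+2}},\ (\sigma^2T)^{\frac q{2q+2}}\Big\}\tag{1}$$
unknown parameters, whenever $D_T\ge1$.

With $K$ actions, our algorithm has regret $O(\sqrt{KT(1+H_T+D_T)})$, where $H_T$ measures the entropy of the reward and imputation classes (Theorem 2). Against the full-information oracle of Hu and Simchi-Levi, it therefore pays only the linear term that every policy must pay. For fixed $K$, the term $\sqrt{TD_T}$ is optimal up to a constant, even when the reward function and $g^*$ are known (Theorem 3).

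The two sources of information reinforce each other. For $q=\sigma=1$ and $p=T^{-1/4}$, the optimal regret is of order $T^{5/8}$ using either source alone, and $T^{13/24}$ using both.

Finally, when the reward function and $g^*$ are known and the horizon is long, we determine the regret for large action sets (Theorem 4). For a scalar covariate, its dependence on $p$ moves from $p^{-1/6}$ to $p^{-1/3}$ as $K$ grows.

### 1.2 Roadmap of the Paper

Section 3 states the model. Section 4 gives the algorithm and its guarantee, Section 5 the lower bound, and Section 6 the result for large action sets. All proofs are in the appendices.

## 2 Related Works

Our question belongs to the study of **bandits with missing covariates** and **bandits with latent variables**. Our methods come from **estimation over mixtures** and **reductions from bandits to regression**.

**Bandits with Missing Covariates:** The closest work is Hu and Simchi-Levi (2025). Yan, Zhang and Guo (2026) prove upper and lower bounds for linear bandits with an imputer trained on auxiliary data. In linear models with randomly masked coordinates, Jang et al. (2022) and Dasarathy, Gattani and Jain (2026) obtain bounds with inverse-square dependence on the observation probability. These papers do not determine the cost of learning a nonparametric noise law jointly from complete cases and rewards, and we know of no work that does.

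**Bandits with Latent Variables:** Our benchmark is that of Kirschner and Krause (2019), who give the distribution of the hidden context to the learner. Gupta, Joshi and Yağan (2018) study arms that are known functions of a latent variable with unknown law. Their model has no contexts and no direct samples, and their focus is instance-dependent regret.

**Estimation over Mixtures:** Averaging over empirical residuals is the smearing estimate of Duan (1983). When $p=0$, our estimation exponent is the one given by classical entropy bounds for convex hulls (Ball and Pajor, 1990; van der Vaart and Wellner, 1996, Theorem 2.6.9). Our multiscale rounding adapts the sampling argument behind those bounds, which goes back to Maurey, to the dyadic decomposition of Dudley (1969). The additional step is to encode the *difference* between the true and empirical laws, at a precision set by the number of complete cases. We select among the codewords by complexity regularization (Barron, 1991).

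**Reductions from Bandits to Regression:** We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), with an in-expectation version of the analysis of Simchi-Levi and Xu (2022). Section 6 uses the layering device of Auer (2002) and Chu et al. (2011), and a log-determinant bound in the style of Vakili, Khezeli and Picheny (2021). The lower bound uses Assouad's method (see Tsybakov, 2009).

### 2.1 Notations

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O$ hide constants that depend only on $q$. The symbol $\tilde O$ also hides powers of $\log(2T)$, but never of $\log K$. We write $\mu(h)=\int h\,d\mu$ and $y_+=\max\{y,0\}$, and set $1/0=\infty$. The space $\mathbb R^q$ carries the maximum norm. The number $\mathcal N(\epsilon,\mathcal F)$ is the smallest size of a subset of $\mathcal F$ that is an $\epsilon$-net in the supremum norm.

## 3 Problem Setup

The triples $(x_t,b_t,z_t)\in\mathcal X\times\{0,1\}\times\mathbb R^q$ are i.i.d. The decision maker (DM) sees $o_t=(x_t,b_t,b_tz_t)$ and chooses $a_t$ among $K\ge2$ actions. The reward $r_t\in[0,1]$ is drawn from a fixed conditional law given $(x_t,z_t,a_t)$, with mean $f^*(x_t,z_t,a_t)$. Other bounded reward ranges reduce to this one by rescaling.

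**Assumption 1.** The DM knows $\mathcal F,\mathcal G,L,\tau,p$ such that:

- **(A)** $f^*\in\mathcal F$, and every $f\in\mathcal F$ is $[0,1]$-valued and $L$-Lipschitz in $z\in\mathbb R^q$.
- **(B)** $z=g^*(x)+\eta$ with $g^*\in\mathcal G$. The noise $\eta$ is independent of $(x,b)$ and has an unknown law $\mu$ on $[-\tau,\tau]^q$.
- **(C)** $\mathbb P(b=1)\ge p$, and $\sigma:=L\tau\in(0,1]$.

Here $\mathcal G$ is the set of admissible recalibrations of the pre-trained model, and it is a singleton when that model is perfect. The model elasticity of $g^*$, as defined by Hu and Simchi-Levi, is at most $\sigma^2$. Condition (C) concerns only the overall observation rate, so $\mathbb P(b=1\mid x)$ may vanish for some contexts.

The mean reward given the DM's information is
$$\bar f(o,a)=\begin{cases}f^*(x,z,a),&b=1,\\ \int f^*(x,g^*(x)+u,a)\,\mu(du),&b=0.\end{cases}$$
We define
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\bar f(o_t,a)-\bar f(o_t,a_t)\Big].$$
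The expected regret against an oracle that always sees $z_t$ is exactly $\mathrm{Reg}(T)+T\cdot\mathrm{Gap}$, where
$$\mathrm{Gap}=\mathbb E\big[\max_af^*(x,z,a)-\max_a\bar f(o,a)\big].$$
Since Gap does not depend on the algorithm, the two criteria rank algorithms identically.

The next result shows that point imputation loses more than Gap, and that the independence in (B) cannot simply be dropped.

**Proposition 1.** *Let $q=1$, $K=2$ and $\mathbb P(b=1\mid x)=p\in(0,1/2]$.*

*(a) There is an instance with $\mathcal F,\mathcal G$ singletons and $\mathrm{Gap}=0$ on which PRIMO-Cal has $\mathrm{Reg}(T)\ge\sigma T/16$.*

*(b) If the law of $\eta$ may depend on $x$, subject to $\mathbb E[\eta\mid x]=0$ and $|\eta|\le\tau$, then every algorithm has worst-case $\mathrm{Reg}(T)\gtrsim\sigma T$, even if it knows $f^*$ and $g^*$.*

## 4 Algorithmic Framework

### 4.1 Decision-Making Algorithm

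**Algorithmic Idea.** Cut the range of $\eta$ into $N$ cells. From $n$ rewards, the effect of the cell probabilities can be learned with squared error $N/n$. Inside a cell the reward varies by only $\sigma N^{-1/q}$, so $m$ complete cases estimate what remains with squared error $\sigma^2N^{-2/q}/m$. Moreover, $O(N)$ further bits, fitted to the rewards, can do the work of $N$ complete cases. The total error is
$$\frac Nn+\frac{\sigma^2N^{-2/q}}{\max\{m,N\}},$$
and for $m\approx pn$ the two terms balance at $N=D_n$.

**Stochastic Policy.** Given a predictor $\hat f$, let $\hat a$ maximize $\hat f(o,\cdot)$. The policy $\mathrm{IGW}_{\gamma,\hat f}$ plays each $a\ne\hat a$ with probability $1/\big(K+\gamma(\hat f(o,\hat a)-\hat f(o,a))\big)$, and plays $\hat a$ otherwise.

**Full Algorithm Description.** Define
$$H_n=\inf_{\epsilon>0}\big\{n\epsilon^2+\log\mathcal N(\epsilon,\mathcal F)+\log\mathcal N(\epsilon/L,\mathcal G)\big\},$$
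which we assume finite.

> **Algorithm 1.** Set $\hat f_1\equiv0$. For epochs $s=1,2,\dots$:
>
> 1. Set $n=2^{s-1}$, $\Gamma_s^2=(1+H_n+D_n)/n$ and $\gamma_s=\sqrt K/\Gamma_s$.
> 2. Play $\mathrm{IGW}_{\gamma_s,\hat f_s}$ for $2n$ rounds.
> 3. Apply Algorithm 2 below to these rounds to obtain $\hat f_{s+1}$.

### 4.2 Calibration of the Noise Distribution

Let $\mathcal P_j$ be the dyadic partition of $[-\tau,\tau]^q$ into $2^{jq}$ cubes. Write $c_I$ for the center of a cube $I$ and $I^\uparrow$ for its parent, and put $\partial_Ih=h(c_I)-h(c_{I^\uparrow})$. A *correction* is a finitely supported integer vector $\theta$ indexed by $\bigcup_{j\ge1}\mathcal P_j$.

Given $J\ge0$ and $m\ge0$, set $N=2^{Jq}$, $M=\max\{m,N\}$ and $\delta_j=2^{j-J}/\sqrt{NM}$. Define
$$\theta[h]=\sum_{j\ge1}\delta_j\sum_{I\in\mathcal P_j}\theta_I\,\partial_Ih,\qquad \mathrm{pen}(\theta)=\sum_{j\ge1}\log\big(1+2^{(q+1)(j-J)}\big)\sum_{I\in\mathcal P_j}|\theta_I|.$$

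> **Algorithm 2.** The input is $2n$ rounds.
>
> 1. Let $J\ge0$ be the least integer with $2^{Jq}\ge D_n$. Choose $\epsilon$ and nets $\mathcal F'\subseteq\mathcal F$, $\mathcal G'\subseteq\mathcal G$ that attain $H_n$ to within $1$.
> 2. Let $m$ be the number of complete cases in the first $n$ rounds. If $m\ge N$, let $\nu^g$ be the empirical law of their residuals $z_i-g(x_i)$. Otherwise let $\nu^g$ be the point mass at $0$.
> 3. For $f\in\mathcal F'$, $g\in\mathcal G'$ and a correction $\theta$, define a predictor $F_{f,g,\theta}(o,a)$. If $b=1$, it equals $f(x,z,a)$. If $b=0$, it equals $\nu^g(h)+\theta[h]$ clipped to $[0,1]$, where $h(u)=f(x,g(x)+u,a)$.
> 4. Output a predictor that minimizes
> $$\sum_{i=n+1}^{2n}\big(F_{f,g,\theta}(o_i,a_i)-r_i\big)^2+8\,\mathrm{pen}(\theta).$$

No propensity score is estimated. We make no claim about the running time of step 4.

### 4.3 Oracle Inequality

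**Theorem 1.** *Under Assumption 1, suppose the $2n$ rounds are collected by a fixed policy, and let $\|\cdot\|_2$ be the $L_2$ norm under the resulting law of $(o,a)$. The output $\hat f$ of Algorithm 2 satisfies*
$$\mathbb E\|\hat f-\bar f\|_2^2\lesssim\frac{1+H_n+D_n}{n}.$$

The term $H_n/n$ is the usual cost of learning the two classes, and it does not depend on $p$. The term $D_n/n$ takes the place of the model elasticity in the oracle inequality of Hu and Simchi-Levi. Unlike the elasticity, it tends to zero, even when $p=0$.

### 4.4 Statistical Guarantee of Algorithm 1

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies, for every $T$,*
$$\mathrm{Reg}(T)\lesssim\sqrt{KT\,(1+H_T+D_T)}.$$

For example, if $q=1$ and the classes are parametric with $H_T\lesssim d\log T$, the bound is of order
$$\sqrt{KdT\log T}+\sqrt K\min\big\{\sigma^{1/3}p^{-1/6}\sqrt T,\ \sigma^{1/4}T^{5/8}\big\}.$$

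## 5 Minimax Regret with a Perfect Pre-Trained Model

To isolate the cost of the noise, we now reveal $f^*$ and $g^*$ to the DM. Define
$$\mathfrak R=\sup_{\mathcal X,f^*,g^*}\ \inf_{\text{algorithm}}\ \sup_{\text{environment}}\mathrm{Reg}(T).$$
The inner supremum is over the laws of $(x,b)$, $\eta$ and the rewards allowed by Assumption 1.

**Theorem 3.** *Let $p\in[0,1/2]$. Let $k$ be an integer with $1\le k\le\log_2K$, and let $N=kd$ with $d\in\{1,2,4,\dots\}$. Then*
$$\mathfrak R\gtrsim\sqrt{kT\,\min\Big\{N,\ \ \frac{\sigma^2}{p}N^{-2/q},\ \ \sigma^2T\,N^{-1-2/q}\Big\}}.$$
*The hard instances have symmetric noise, Bernoulli rewards, and covariates missing completely at random.*

The construction hides $N$ signs in the fine structure of $\mu$. Each context tests a different Hadamard combination of them, so the effects of the signs accumulate in every decision although each sign is hard to detect.

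**Corollary 1.** *For $p\in[0,1/2]$, let $\Psi=\min\{\sigma T,\ \sigma\sqrt{T/p},\ \sqrt{TD_T}\}$. Then $\Psi\lesssim\mathfrak R\lesssim\sqrt K\,\Psi$.*

For $q=1$, fixed $K$ and $T\ge\sigma^{-2}$, this gives three regimes.

| Observation rate | Minimax regret | Information used |
|---|---|---|
| $p\ge\sigma^2$ | $\sigma\sqrt{T/p}$ | complete cases |
| $\sigma^{1/2}T^{-3/4}\le p\le\sigma^2$ | $\sigma^{1/3}p^{-1/6}\sqrt T$ | both sources |
| $p\le\sigma^{1/2}T^{-3/4}$ | $\sigma^{1/4}T^{5/8}$ | rewards |

**Remark 1.** In the setting of the table, policies that ignore rewards have minimax regret of order $\min\{\sigma T,\sigma\sqrt{T/p}\}$. Policies that ignore past complete cases have minimax regret of order $\sigma^{1/4}T^{5/8}$.

The latter is also the minimax rate under the following form of missingness not at random. Assume only that $\eta$ has law $\mu$ given $x$ and $b=0$, and leave its law given $b=1$ arbitrary. The rate is then $\sigma^{1/4}T^{5/8}$ even if half of the covariates are observed.

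## 6 Decision-Making with Many Actions

All actions share the same noise law, so the factor $\sqrt K$ in Corollary 1 can be improved. The next theorem covers long horizons, including the regime where $\sigma$ and $p$ are fixed and $T\to\infty$.

**Theorem 4.** *Let $p\in(0,1/2]$ and $\varrho:=\sigma^2/p\ge1$. Suppose $pT\ge\max\{\varrho^3,\log K\}$, so that $D:=D_T=\varrho^{q/(q+2)}$. Put*
$$\Phi=\begin{cases}\sqrt{D\log K},&\log K\le D,\\ D\,(\log K/D)^{(1/2-1/q)_+},&\log K>D.\end{cases}$$
*Then $\Phi\sqrt T\lesssim\mathfrak R\le\tilde O(\Phi\sqrt T)$.*

For a scalar covariate, the minimax regret is thus
$$\sqrt T\,\min\big\{\varrho^{1/6}\sqrt{\log K},\ \varrho^{1/3}\big\}$$
up to logarithmic factors in $T$.

The algorithm represents each action by its rewards at $m$ observed residuals. It estimates the value of the action by averaging over other residuals, and then corrects this average by ridge regression on the prediction errors of earlier rounds. It runs in time polynomial in $K$ and $T$, given evaluations of $f^*$ and $g^*$. Appendix D describes it in full.

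## 7 Discussion and Future Directions

The noise left by a pre-trained model causes one loss that no policy avoids and another that can be learned away. We have found the minimax cost of the second. For a scalar covariate it grows only as $p^{-1/6}$ when complete cases become rare, and it is sublinear in $T$ even when there are none.

Three questions remain open. First, we do not know the sharp dependence on $K$ for horizons shorter than those of Theorem 4, and in particular for $p=0$. Second, Algorithm 2 searches a lattice and uses supremum-norm nets, and a convex procedure with the same guarantee would be more practical. Third, Proposition 1(b) rules out arbitrary dependence of the noise law on the context, but smooth dependence may lead to intermediate rates.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
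- N. Abe and P. Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- K. Ball and A. Pajor (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, Cambridge.
- A. Barron (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, Kluwer.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford.
- W. Chu, L. Li, L. Reyzin and R. Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- G. Dasarathy, V. Gattani and L. Jain (2026). Stochastic linear bandits with partially observed actions. arXiv:2607.08971.
- N. Duan (1983). Smearing estimate: a nonparametric retransformation method. *JASA* 78.
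- R. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
- D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- S. Gupta, G. Joshi and O. Yağan (2018). Correlated multi-armed bandits with a latent random source. arXiv:1808.05904.
- H. Hu and D. Simchi-Levi (2025). Pre-trained AI model assisted online decision-making under missing covariates: a theoretical perspective. arXiv:2507.07852.
- B. Jang, J. Nepper, M. Chevrette, J. Handelsman and A. Hero (2022). High dimensional stochastic linear contextual bandit with missing covariates. arXiv:2207.11165.
- J. Kirschner and A. Krause (2019). Stochastic bandits with context distributions. *NeurIPS*.
- D. Simchi-Levi and Y. Xu (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47.
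- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- S. Vakili, K. Khezeli and V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- H. Yan, H. Zhang and Y. Guo (2026). Learning with incomplete context: linear contextual bandits with pretrained imputation. *AISTATS*; arXiv:2510.09908.

## Appendix A. Useful Mathematical Tools

Besides the Hoeffding, Chernoff and Pinsker inequalities, we use the following facts. Here $\hat\mu$ is the empirical law of $m$ independent samples from $\mu$.

**Bernstein's inequality** (Boucheron et al., 2013). For bounded $\psi$ and $y>0$, with probability at least $1-2e^{-y}$,
$$|(\hat\mu-\mu)(\psi)|\le\sqrt{2y\,\mu(\psi^2)/m}+2y\|\psi\|_\infty/m.$$

**Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). If $V_i=\mathrm{Id}+\sum_{j\le i}\phi_j\phi_j^\top$, then
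$$\sum_{i\le n}\min\{1,\phi_i^\top V_{i-1}^{-1}\phi_i\}\le2\log\det V_n.$$

**Binomial reciprocal.** If $m\sim\mathrm{Bin}(n,p')$ with $p'\ge p$, then
$$\mathbb E\frac1{\max\{m,1\}}\le\mathbb E\frac2{m+1}\le\frac2{p(n+1)}.\tag{2}$$

**Dyadic approximation.** For an $L$-Lipschitz $h$, let $h^{(j)}$ equal $h(c_I)$ on each $I\in\mathcal P_j$. On $[-\tau,\tau]^q$, and for $I\in\mathcal P_j$,
$$|h-h^{(j)}|\le\sigma2^{-j},\qquad|\partial_Ih|\le\sigma2^{-j},\qquad h^{(j)}-h^{(j-1)}=\sum_{I\in\mathcal P_j}(\partial_Ih)\mathbf 1_I.\tag{3}$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{I\in\mathcal P_j}|(\hat\mu-\mu)(I)|\le\sum_{I\in\mathcal P_j}\sqrt{\mu(I)/m}\le\sqrt{2^{jq}/m}.\tag{4}$$

The next two lemmas are versions of results of Barron (1991) and Simchi-Levi and Xu (2022). We prove them in the form we need.

**Lemma 1.** *Let $(w_i,r_i)_{i\le n}$ be i.i.d., with $r_i\in[0,1]$ and regression function $\bar f$. Let $(F_\vartheta)$ be a countable family of $[0,1]$-valued functions with penalties satisfying $Z=\sum_\vartheta e^{-\mathrm{pen}(\vartheta)}<\infty$. If $\hat\vartheta$ minimizes $\sum_i(F_\vartheta(w_i)-r_i)^2+8\,\mathrm{pen}(\vartheta)$, then for every $\vartheta$,*
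$$\mathbb E\|F_{\hat\vartheta}-\bar f\|_2^2\le2\|F_\vartheta-\bar f\|_2^2+16\,\frac{\mathrm{pen}(\vartheta)+\log Z}{n}.$$

*Proof.* A minimizer exists because the sublevel sets of pen are finite. Put $d_\vartheta=\|F_\vartheta-\bar f\|_2$ and $U_i^\vartheta=(F_\vartheta(w_i)-r_i)^2-(\bar f(w_i)-r_i)^2$. Then $|U_i^\vartheta|\le1$, $\mathbb EU_i^\vartheta=d_\vartheta^2$ and $\mathbb E(U_i^\vartheta)^2\le4d_\vartheta^2$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-U_i^\vartheta/8}\le e^{-d_\vartheta^2/16}$. Hence
$$\mathbb E\sum_\vartheta\exp\Big(\frac{nd_\vartheta^2}{16}-\frac18\sum_iU_i^\vartheta-\mathrm{pen}(\vartheta)\Big)\le Z.$$
Keep only the term $\hat\vartheta$, apply Jensen's inequality, and use the minimality of $\hat\vartheta$:
$$\frac n{16}\mathbb Ed_{\hat\vartheta}^2\le\log Z+\mathbb E\Big[\frac18\sum_iU_i^{\hat\vartheta}+\mathrm{pen}(\hat\vartheta)\Big]\le\log Z+\frac n8d_\vartheta^2+\mathrm{pen}(\vartheta).\qquad\square$$

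**Lemma 2.** *Suppose epoch $s$ has length $2^s$ and uses $\pi_s=\mathrm{IGW}_{\gamma_s,\hat f_s}$, with $\gamma_s=\sqrt K/\Gamma_s$ deterministic and $\hat f_1\equiv0$. For a fresh observation $o$, put*
$$e_s^2=\sum_a\pi_s(a\mid o)\,(\hat f_{s+1}-\bar f)^2(o,a).$$
*If $\mathbb Ee_s^2\lesssim\Gamma_s^2$ for all $s$, then the regret of the first $S$ epochs is $O(1+\sqrt K\sum_{s\le S}2^s\Gamma_s)$.*

*Proof.* Fix $o$ and suppress it. Let $\Delta(a)$ and $\hat\Delta_s(a)$ be the gaps to the best action under $\bar f$ and $\hat f_s$. By the definition of IGW,
$$\pi_s(a)\ge\frac1{K+\gamma_s\hat\Delta_s(a)}\ \text{ for all }a,\qquad\sum_a\pi_s(a)\hat\Delta_s(a)\le\frac K{\gamma_s}.$$
Let $c_s$ be the least $c\ge0$ such that $\Delta\le2\hat\Delta_s+c$ and $\hat\Delta_s\le2\Delta+c$ for all actions. Then $c_1\le1$, and a round of epoch $s$ has expected regret at most $2K/\gamma_s+\mathbb Ec_s$.

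Put $u=(K/\gamma_s+c_s)/16+4\gamma_se_s^2$. By the AM–GM inequality,
$$|\hat f_{s+1}-\bar f|(a)\le e_s\sqrt{K+\gamma_s\hat\Delta_s(a)}\le\frac{K/\gamma_s+\hat\Delta_s(a)}{16}+4\gamma_se_s^2\le\frac{\Delta(a)}8+u.$$
This gives $|\max_a\hat f_{s+1}-\max_a\bar f|\le u$, and so $\frac78\Delta-2u\le\hat\Delta_{s+1}\le\frac98\Delta+2u$. Therefore $c_{s+1}\le4u$, and
$$2^{s+1}\mathbb Ec_{s+1}\le\tfrac12\,2^s\,\mathbb Ec_s+O(2^s\sqrt K\,\Gamma_s).$$
Summing gives $\sum_{s\le S}2^s\mathbb Ec_s\lesssim1+\sqrt K\sum_{s\le S}2^s\Gamma_s$, which proves the claim. $\square$

## Appendix B. Proofs in Section 4

The main step is to construct a short random correction that is accurate for every Lipschitz function.

**Lemma 3.** *Fix $J$ and $m$, with $N,M,\delta_j$ as in Section 4.2. Let $\nu$ be the empirical law of $m$ samples from $\mu$ if $m\ge N$, and the point mass at $0$ otherwise.*

*(i) $\log\sum_\theta e^{-\mathrm{pen}(\theta)}\lesssim N$.*

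*(ii) There is a random correction $\theta$, depending on $\mu$, $\nu$ and auxiliary randomness, such that $\mathbb E\,\mathrm{pen}(\theta)\lesssim N$ and, for every fixed $L$-Lipschitz $h$,*
$$\mathbb E\big(\nu(h)+\theta[h]-\mu(h)\big)^2\le\frac{4\sigma^2N^{-2/q}}M.$$

*Proof.* Write $\ell=j-J$.

(i) We have $\sum_{i\in\mathbb Z}e^{-\alpha|i|}=1+2/(e^\alpha-1)$ for $\alpha>0$. Taking the product over cubes,
$$\log\sum_\theta e^{-\mathrm{pen}(\theta)}\le N\sum_{\ell\in\mathbb Z}2^{q\ell}\log\big(1+2\cdot2^{-(q+1)\ell}\big).$$
The summand is at most $2\cdot2^{-\ell}$ for $\ell\ge0$, and is $O(|\ell|2^{q\ell})$ for $\ell<0$. So the series converges.

(ii) Set $y_I=(\mu-\nu)(I)$, except that $y_I=0$ at levels $j>J$ when $m\ge N$. Let $A_j=\sum_{I\in\mathcal P_j}|y_I|$. For all $j$,
$$\mathbb EA_j\le2\sqrt{N/M}.\tag{5}$$
This follows from (4) when $m\ge N$, and from $A_j\le2$ and $M=N$ otherwise.

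Given $\nu$, round each $y_I/\delta_j$ to one of its two neighboring integers, independently and without bias, and call the result $\theta_I$. Then
$$\mathbb E\big[|\theta_I|\mid\nu\big]=|y_I|/\delta_j,\qquad\mathrm{Var}(\delta_j\theta_I\mid\nu)\le\min\{\delta_j^2,\ \delta_j|y_I|\}.$$

*Penalty.* By (5), $\mathbb E\sum_{I\in\mathcal P_j}|\theta_I|\le2N2^{-\ell}$. This is summable over $j\ge1$, so $\theta$ has finite support almost surely. Also,
$$\mathbb E\,\mathrm{pen}(\theta)\le2N\sum_{\ell\in\mathbb Z}2^{-\ell}\log\big(1+2^{(q+1)\ell}\big)\lesssim N,$$
because the summand is at most $2^{q\ell}$ for $\ell<0$ and is $O((1+\ell)2^{-\ell})$ for $\ell\ge0$.

*Variance.* By (3), the levels $j\le J$ contribute to $\mathrm{Var}(\theta[h]\mid\nu)$ at most
$$\sum_{j\le J}2^{jq}\,\delta_j^2\,\sigma^24^{-j}=\frac{\sigma^24^{-J}}{NM}\sum_{j\le J}2^{jq}\le\frac{2\sigma^24^{-J}}M.$$
The levels $j>J$ contribute only when $m<N$. In that case $M=N$, and they contribute at most
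$$\sum_{j>J}\delta_jA_j\,\sigma^24^{-j}\le\frac{2\sigma^24^{-J}}M\sum_{\ell\ge1}2^{-\ell}=\frac{2\sigma^24^{-J}}M.$$

*Bias.* We telescope (3), using that $h^{(0)}$ is constant. If $m<N$, this gives $\mathbb E[\theta[h]\mid\nu]=(\mu-\nu)(h)$, so there is no bias. If $m\ge N$, it gives $\mathbb E[\theta[h]\mid\nu]=(\mu-\nu)(h^{(J)})$. The conditional bias is then $(\nu-\mu)(h-h^{(J)})$, whose mean square is at most $\sigma^24^{-J}/M$.

In both cases the total is at most $4\sigma^24^{-J}/M$, and $4^{-J}=N^{-2/q}$. $\square$

**Proof of Theorem 1.** Choose $f\in\mathcal F'$ within $\epsilon$ of $f^*$ and $g\in\mathcal G'$ within $\epsilon/L$ of $g^*$. Given $m$, the true residuals of the complete cases are i.i.d. from $\mu$. Let $\theta$ be the correction from Lemma 3 for $\nu=\nu^{g^*}$.

When $b=1$, we have $|F_{f,g,\theta}-\bar f|\le\epsilon$. Now fix $(o,a)$ with $b=0$, and let $h(u)=f(x,g(x)+u,a)$. By the Lipschitz property,
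$$|\nu^g(h)-\nu^{g^*}(h)|\le\epsilon,\qquad|\mu(h)-\bar f(o,a)|\le2\epsilon.$$
Clipping does not increase the error, so
$$|F_{f,g,\theta}-\bar f|(o,a)\le3\epsilon+\big|\nu^{g^*}(h)+\theta[h]-\mu(h)\big|.$$
The law of $(o,a)$ does not depend on the first $n$ rounds. Lemma 3, Fubini's theorem and (2) therefore give
$$n\,\mathbb E\|F_{f,g,\theta}-\bar f\|_2^2\lesssim n\epsilon^2+n\sigma^2N^{-2/q}\min\Big\{\frac1N,\frac1{pn}\Big\}\le n\epsilon^2+N.$$
The last step holds because $N\ge D_n$, so $N$ is at least one of the two quantities in (1) with $T=n$.

Apply Lemma 1 to the last $n$ rounds, conditionally on the first $n$ rounds and on $\theta$. By Lemma 3, $\log Z\le\log(|\mathcal F'||\mathcal G'|)+O(N)$ and $\mathbb E\,\mathrm{pen}(\theta)\lesssim N$. Hence $n\,\mathbb E\|\hat f-\bar f\|_2^2\lesssim1+H_n+N$. Finally, $N\le2^q(1+D_n)$. $\square$

**Proof of Theorem 2.** Given the past, the policy of each epoch is fixed. Theorem 1 thus verifies the hypothesis of Lemma 2. Every epoch that starts by time $T$ has $2^{s-1}\le T$, and $H_n$ and $D_n$ are nondecreasing in $n$. So
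$$\sum_s2^s\Gamma_s\lesssim\sqrt{1+H_T+D_T}\,\sum_s2^{s/2}\lesssim\sqrt{T(1+H_T+D_T)}.\qquad\square$$

## Appendix C. Proofs in Sections 3 and 5

**Proof of Theorem 3.**

*Construction.* Let $g^*=0$, let $x$ be uniform on $[d]$, and let $b\sim\mathrm{Bernoulli}(p)$ independently. The actions are the vectors $a\in\{\pm1\}^k$, with duplicates if $K>2^k$. Let $W\in\{\pm1\}^{d\times d}$ be a Hadamard matrix, so $W^\top W=d\,\mathrm{Id}$.

Put $R=\lceil(2N)^{1/q}\rceil$ and $B=\sigma/(4R)\asymp\sigma N^{-1/q}$. Choose $2N$ distinct points $u_{l,i,s}$ of the grid $\{\tau/R,2\tau/R,\dots,\tau\}^q$, indexed by $l\in[k]$, $i\in[d]$ and $s\in\{\pm1\}$. Set
$$f^*(x,u_{l,i,s},a)=f^*(x,-u_{l,i,s},a)=\tfrac12+B\,s\,a_lW_{xi}.$$
These $4N$ points are $\tau/R$-separated and $2B\le L\tau/R$, so $f^*$ is $L$-Lipschitz on them. Extend it to an $L$-Lipschitz function on $\mathbb R^q$ by McShane's formula, and clip it to $[1/4,3/4]$. Rewards are Bernoulli.

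For $v=(v_1,\dots,v_k)\in(\{\pm1\}^d)^k$, let $\mu_v$ put mass $(1+\varepsilon sv_{l,i})/(4N)$ on each of $\pm u_{l,i,s}$, where
$$\varepsilon=\frac1{50}\min\Big\{1,\ \frac N{B\sqrt T},\ \sqrt{\frac N{pT}}\Big\}.$$
When $b=0$, the mean reward is
$$\tfrac12+\kappa\sum_{l=1}^ka_l\,(Wv_l)_x,\qquad\kappa=B\varepsilon/N.\tag{6}$$

*Information.* Suppose $v$ and $v'$ differ in one coordinate. In a round with $b=0$, the means (6) differ by $2\kappa$ whatever the action. They lie in $[1/4,3/4]$, so the KL divergence is at most $(2\kappa)^2/(3/16)\le22\kappa^2$.

In a round with $b=1$, the law of the reward given $(x,z,a)$ does not depend on $v$. The divergence is therefore that of $z$, namely $\frac\varepsilon N\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon^2/N$.

By the chain rule, the laws of the whole history satisfy
$$\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v'})\le\frac{22\,TB^2\varepsilon^2}{N^2}+\frac{3\,pT\varepsilon^2}N\le\frac1{100}.\tag{7}$$
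By Pinsker's inequality, their total variation distance is below $1/12$.

Draw $v$ uniformly. Let $\bar v$ be its posterior mean given the algorithm's random seed and the history before round $t$. Then $\mathbb E|\bar v_{l,i}|$ equals the total variation distance between the laws of these data given $v_{l,i}=1$ and given $v_{l,i}=-1$. By convexity this is at most $1/12$. Since $|\bar v_{l,i}|\le1$, we get $\mathbb E\|\bar v\|_2^2\le N/12$.

*Regret.* Let $a(x)$ be the action the algorithm would take in round $t$ at context $x$ with $b=0$. Given $b_t=0$, its expected reward exceeds $1/2$ by
$$\frac\kappa d\,\mathbb E\sum_{x,l}a_l(x)(W\bar v_l)_x\le\frac\kappa d\sqrt N\,\sqrt d\ \mathbb E\|\bar v\|_2\le\kappa\sqrt{kN/12}.$$
Let $Y$ be a sum of $d$ independent uniform signs. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{d/3}$. So the expected reward of the best action exceeds $1/2$ by
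$$\kappa k\,\mathbb E|Y|\ge\kappa\sqrt{kN/3}.$$
Since $\mathbb P(b_t=0)\ge1/2$, the regret averaged over $v$ is at least
$$\frac T2\,\kappa\sqrt{kN/12}\ \asymp\ \sqrt k\,\min\Big\{\frac{TB}{\sqrt N},\ \sqrt{TN},\ B\sqrt{T/p}\Big\}.$$
Substituting $B\asymp\sigma N^{-1/q}$ completes the proof. $\square$

**Proof of Corollary 1.** Let $y=\min\{\sigma^2T,\sigma^2/p\}$, so that $\Psi=\sqrt{T\min\{y,D_T\}}$.

If $y\ge1$, then $1\le D_T\le y$. Theorem 2 with $H_T=0$ gives the upper bound. For the lower bound, use Theorem 3 with $k=1$ and $N$ the largest power of two not exceeding $D_T$. The minimum in that theorem equals $N$ whenever $N\le D_T$.

If $y<1$, then $y\le D_T$, and Theorem 3 with $k=N=1$ gives the lower bound. For the upper bound, play optimally when $b_t=1$. When $b_t=0$, play greedily under the empirical law of the $m$ past residuals, or under the point mass at $0$ if $m=0$. Given $m$, each action value has mean squared error at most $\sigma^2/\max\{m,1\}$. By (2), round $t$ costs at most $2\sigma\sqrt{K\min\{1,2/(pt)\}}$. These terms sum to $O(\sqrt{KTy})$. $\square$

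**Proof of Remark 1.** The greedy policy above ignores rewards, and its bound holds for every $y$. For any policy that ignores rewards, delete them from the history, which removes the first term of (7). Taking $N=1$ and $\varepsilon=\frac1{50}\min\{1,(pT)^{-1/2}\}$ gives the matching lower bound.

If the policy ignores past complete cases, or if their law is fixed independently of $v$, the second term of (7) disappears. The lower bound is then the one for $p=0$. For the matching upper bound, run Algorithm 1 with $p=0$ and force $m=0$. With $f^*$ known, this makes no use of past complete cases, and the proofs in Appendix B use only that $\eta$ has law $\mu$ given $x$ and $b=0$. $\square$

**Proof of Proposition 1.** (a) Let $g^*=0$, let $\eta$ be uniform on $\{\pm\tau\}$, and set
$$f^*(x,z,1)=\tfrac12+\tfrac L2\min\{|z|,\tau\},\qquad f^*(x,z,2)=\tfrac12+\tfrac\sigma4.$$
Action 1 is always better by $\sigma/4$, so $\mathrm{Gap}=0$. With singleton classes, PRIMO-Cal imputes $0$ and applies inverse gap weighting to $f^*(x,0,\cdot)$. It thus plays action 2 with probability at least $1/2$ whenever $b=0$, and its regret is at least $\sigma T/16$.

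(b) Use the construction of Theorem 3 with $k=N=1$ and $\varepsilon=1/2$, so that $\kappa\asymp\sigma$. Take $2T$ equally likely contexts with this same reward function, and give each its own independent uniform sign $v$. In each round, with probability at least $1/4$, the context is new and $b=0$. The expected regret of such a round is $\kappa$. $\square$

## Appendix D. Proofs in Section 6

On a round with $b_t=0$, identify action $a$ with the known function $h_{t,a}(u)=f^*(x_t,g^*(x_t)+u,a)$. Its mean reward is $\mu(h_{t,a})$. We first treat a single epoch.

**Lemma 4.** *Let $4\le n\le2T$ and $S=\lfloor\frac12\log_2n\rfloor$. Fix in advance at most $n$ rounds, each with a list of at most $K'$ functions that are $L$-Lipschitz. Playing $h$ yields an independent reward in $[0,1]$ with mean $\mu(h)$. Suppose the DM holds $S+1$ independent samples of size $m$ from $\mu$. Put $\Lambda=\log(2K'T)$ and $\varrho'=\sigma^2n/m$. For a sufficiently large constant $C$ and any $J\ge0$, put*
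$$\beta^2=C\Lambda\Big(1+\varrho'\sqrt{\Lambda/m}+\varrho'\Lambda/m\Big),\qquad\mathcal I=2^{Jq}\log(1+\varrho')+\varrho'4^{-J}.$$
*Then some policy has expected regret $O\big(\beta\sqrt{n(1+\mathcal I)}\big)$.*

*Proof.* Let $\mu_0,\dots,\mu_S$ be the empirical laws of the samples, and let $\eta_1,\dots,\eta_m$ be the points of sample $0$. Write $\tilde h=h-h(0)$, so $|\tilde h|\le\sigma$ on the cube. Define
$$\phi(h)=\tfrac1m\big(\tilde h(\eta_1),\dots,\tilde h(\eta_m)\big),\qquad\text{so that}\quad\|\phi(h)\|_2^2=\mu_0(\tilde h^2)/m.$$

*Policy.* Each level $l\in[S]$ keeps a set $\mathcal T_l$ of past rounds, initially empty. Let $h_i$ be the function played in round $i$, and let $V_l=\mathrm{Id}+\sum_{i\in\mathcal T_l}\phi(h_i)\phi(h_i)^\top$. The width and the estimate of $h$ at level $l$ are
$$\omega_l(h)=\sqrt{\phi(h)^\top V_l^{-1}\phi(h)},\qquad\hat v_l(h)=\mu_l(h)+\sum_{i\in\mathcal T_l}w_i\big(r_i-\mu_l(h_i)\big),$$
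where $w_i=\phi(h_i)^\top V_l^{-1}\phi(h)$. Each round starts with its whole list active. For $l=1,\dots,S$:

1. If some active $h$ has $\omega_l(h)>2^{-l}$, play the first such $h$, add the round to $\mathcal T_l$, and stop.
2. Otherwise, deactivate every $h$ whose estimate is more than $4\beta2^{-l}$ below the largest active estimate.

If the round passes all levels, play any active function.

*Independence.* We may generate an independent table of rewards for each level, and read a round's reward from the table of the level it joins. By induction on $l$, the active sets entering level $l$, the set $\mathcal T_l$ and the functions played in it depend only on sample $0$ and on the samples and tables of lower levels. Given these, all weights $w_i$ at level $l$ are fixed, while $\mu_l$ and the rewards in $\mathcal T_l$ keep their original independent laws.

*Confidence bounds.* Fix a round, a level $l$ and a function $h$ in the list. With $\psi=\tilde h-\sum_iw_i\tilde h_i$,
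$$\hat v_l(h)-\mu(h)=\sum_iw_i\big(r_i-\mu(h_i)\big)+(\mu_l-\mu)(\psi).\tag{8}$$
Let $\zeta=V_l^{-1}\phi(h)$. Then $\phi(\psi)=\phi(h)-(V_l-\mathrm{Id})\zeta=\zeta$, so
$$\|w\|_2^2+\mu_0(\psi^2)/m=\zeta^\top V_l\zeta=\omega_l(h)^2.$$
Put $\rho^2=\omega_l(h)^2+1/n$. Then $(1+\|w\|_1)^2\le2n\rho^2$, and hence $|\psi|\le\sigma\rho\sqrt{2n}$ on the cube.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$ all pairs $h',h''$ of listed functions satisfy
$$|(\mu-\mu_0)(\tilde h'\tilde h'')|\lesssim\sigma^2\sqrt{\Lambda/m}.$$
On this event, expanding $\psi^2$ gives
$$\frac{\mu(\psi^2)}m\lesssim\frac{\mu_0(\psi^2)}m+\frac{(1+\|w\|_1)^2\sigma^2}m\sqrt{\Lambda/m}\lesssim\rho^2\Big(1+\varrho'\sqrt{\Lambda/m}\Big).$$
Conditionally on sample $0$ and the lower levels, apply Hoeffding's inequality to the first term of (8) and Bernstein's inequality to the second. Take a union bound over rounds, levels and functions. With probability at least $1-2/T$, every estimate satisfies $|\hat v_l(h)-\mu(h)|\le\beta\rho$.

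*Size of the levels.* Let $E\subseteq\mathbb R^m$ consist of the vectors whose coordinates agree whenever the corresponding sample points lie in the same cube of $\mathcal P_J$. Then $\dim E\le2^{Jq}$. Every $\phi(h)$ has squared norm at most $\sigma^2/m$, and by (3) its squared distance from $E$ is at most $\sigma^24^{-J}/m$.

Apply Hadamard's determinant inequality in an orthonormal basis adapted to $E\oplus E^\perp$, using $\log(1+y)\le y$ on $E^\perp$. This gives $\log\det V_l\le\mathcal I$. By the elliptical potential bound, $|\mathcal T_l|\le2\cdot4^l\,\mathcal I$.

*Regret.* Work on the event that all confidence bounds hold. Since $4^{-l}\ge1/n$, every estimate used in step 2 has error at most $2\beta2^{-l}$. So a best function is never deactivated, and the survivors of level $l$ have gap at most $8\beta2^{-l}$.

A round in $\mathcal T_l$ therefore costs at most $16\beta2^{-l}$, which also holds for $l=1$ because $\beta\ge1$. A round that passes all levels costs at most $16\beta/\sqrt n$. The total is at most
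$$16\beta\sqrt n+16\beta\sum_l2^{-l}\min\{n,\ 2\cdot4^l\mathcal I\}\lesssim\beta\sqrt{n(1+\mathcal I)}.$$
The failure event contributes $O(1)$. $\square$

**Proof of Theorem 4.**

*Lower bound.* In Theorem 3, take $k=\lfloor\min\{\log_2K,D\}\rfloor$ and let $d$ be the largest power of two with $kd\le D$. This gives
$$\mathfrak R\gtrsim\sqrt{TD\min\{\log K,D\}}.$$
If $\log K>D$, also take $d=1$ and $k=\lfloor\log K\rfloor$. Since $D/2\le k\le pT$, the minimum in Theorem 3 is of order $\varrho k^{-2/q}$. Using $\varrho=D^{1+2/q}$, we get
$$\mathfrak R\gtrsim\sqrt T\,D\,(\log K/D)^{1/2-1/q}.$$
Together these bounds give $\mathfrak R\gtrsim\Phi\sqrt T$.

*Upper bound: epochs.* Play optimally on complete cases. Use epochs of length $n=2,4,8,\dots$, and put $G=\lceil\log_2T\rceil+2$.

In epochs with $pn<16G$, maximize $h_{t,a}(0)$ on the other rounds, at a cost of at most $2\sigma$ per round. These epochs cost $O(\sigma G/p)=\tilde O(\sqrt T)$ in total, because $pT\ge\varrho$.

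In any later epoch, Chernoff's bound shows that at least $pn/4$ earlier complete cases exist, except with probability $e^{-pn/16}\le1/T$. In the exceptional case play arbitrarily, at an expected cost of $O(1)$. Otherwise form $G\ge S+2$ disjoint samples of residuals, each of size $m=\lfloor pn/(4G)\rfloor\ge pn/(8G)$.

Condition on all pairs $(x_t,b_t)$. The lists are then fixed, and the samples are i.i.d. from $\mu$. We have $\varrho'\le8G\varrho$. Let $J$ be least with $2^{Jq}\ge D$. Since $\varrho4^{-J}\le D$ and $\varrho\le T$, we get $\mathcal I=\tilde O(D)$.

Suppose that $\Lambda=\tilde O(D)$. Because $D\le\varrho$ and $pT\ge\varrho^3$,
$$n\beta^2=\tilde O\Big(\Lambda\big(T+\varrho\sqrt{\Lambda T/p}+\varrho\Lambda/p\big)\Big)=\tilde O(\Lambda T).$$
Lemma 4 then bounds the regret of the epoch by $\tilde O(\sqrt{TD\Lambda})$. There are $O(\log T)$ epochs, so taking $K'=K$ settles the case $\log K\le D$.

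*Upper bound: pruning when $\log K>D$.* Let $\mu'$ be the empirical law of a sample not used by Lemma 4. In each round, group together the actions whose values at all centers of $\mathcal P_J$ agree after rounding down to multiples of $1/T$. From each group keep one maximizer of $\mu'(h)$.

At most $K'=(T+1)^{2^{Jq}}$ actions remain, so $\Lambda=\tilde O(D)$. Conditionally on $\mu'$, the regret of the epoch relative to the pruned lists is $\tilde O(D\sqrt T)$.

It remains to bound the loss from pruning. Let $h^*$ be a best action in round $t$, and let $h$ be the action kept from its group. Then
$$\mu(h^*-h)\le(\mu-\mu')(h^*-h)\le\frac2T+2\sum_{j>J}\max_a\big|(\mu-\mu')\big(h_{t,a}^{(j)}-h_{t,a}^{(j-1)}\big)\big|.$$
By (3) and (4), the $j$-th maximum has expectation at most $\sigma2^{-j}\sqrt{2^{jq}/m}$. By (3) and Hoeffding's maximal inequality, its expectation is also $O(\sigma2^{-j}\sqrt{\log K/m})$.

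Use the first bound at the $O(\log T)$ levels with $2^{jq}\le\log K$, and sum the second geometrically over the remaining levels. The expected pruning loss of the epoch is at most
$$4+\tilde O\Big(\frac{n\sigma}{\sqrt m}\max_{D\le y\le\log K}y^{1/2-1/q}\Big)=\tilde O\Big(\sqrt{T\varrho}\;D^{1/2-1/q}\,(\log K/D)^{(1/2-1/q)_+}\Big).$$
Since $\sqrt\varrho=D^{1/2+1/q}$, this is $\tilde O(\Phi\sqrt T)$. Summing over the epochs completes the proof. $\square$
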